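# The Cost of Deterministic Search Under the Multidimensional Kiefer-Wolfowitz Conditions

Claude

*Autonomous unpublished manuscript*

We study the conditions under which Broadie, Cicek and Zeevi state a mean-squared error bound for the Kiefer-Wolfowitz (KW) algorithm in dimension $d\ge2$. They are a linear lower bound on the radial derivative and a linear upper bound on the gradient, with ratio $\kappa$ and no bound on the Hessian. For every fixed $\kappa>1$, we show that a deterministic algorithm needs, in the worst case, exponentially many exact function values in $d$ to halve a bound on its distance to the optimum. As $d$ and $\kappa$ both grow, the number needed is $\kappa^{(1/3+o(1))d}$. It is attained by an elimination scheme that improves on the exponent $d/2$ of grid search. With random spherical directions, $O(d\kappa^2)$ values suffice. We also show that the KW recursion with forward differences and suitable gains has mean-squared error $O(n^{-1/2})$ when $\kappa<\sqrt{d/(d-1)}$, and can diverge under Gaussian noise when $\kappa>\sqrt{d/(d-1)}$.

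*Key words:* stochastic approximation, the Kiefer-Wolfowitz algorithm, lower bounds, restricted secant inequality, random directions

## 1. Introduction

**Background and motivation.** The algorithm of Kiefer and Wolfowitz (1952) seeks the optimum of a function by following finite differences of observed values. Blum (1954) extended it to $\mathbb R^d$ by differencing each coordinate. Broadie et al. (2011), hereafter BCZ, bound the mean-squared error (MSE) in one dimension without assuming a second derivative. Their Theorem EC.2 states the same bounds for Blum's recursion, with constants of order $d$. (Numbering refers to their manuscript revised in March 2010.)

After changing sign and dividing by their constant $K_0$, the assumptions of that theorem are that, for all $x\in\mathbb R^d$,

(G1) $(x-x^*)^T\nabla f(x)\ge\|x-x^*\|^2$;

(G2) $\|\nabla f(x)\|\le\kappa\|x-x^*\|$.

Here $x^*$ is the minimizer and $\kappa=K_1/K_0$. These conditions are also called the restricted secant inequality and the upper error bound. Under them, gradient descent halves the distance to $x^*$ in $O(\kappa^2)$ steps, which is optimal in high dimension (Guille-Escuret et al. 2022).

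One might expect the loss of gradients to cost a factor polynomial in $d$. This is so for convex functions (Protasov 1996; see Kerger 2026 for a lower bound). It is also so for finding stationary points when the gradient is Lipschitz (see Peng et al. 2026). We show that it fails under (G1) and (G2) for every deterministic algorithm.

The closest earlier lower bounds concern problems that remain hard when gradients are available. Lee and Valiant (2016, Example 1.5) defeat deterministic methods on planar star-convex functions with no gradient bound. They place the optimum away from every line through two query points. Kornowski (2026) and Ding and Yuan (2026), improving on Jordan et al. (2023), prove exponential deterministic lower bounds for finding Goldstein stationary points of Lipschitz functions.

Our lower bounds share the plan of Lee and Valiant and of Kornowski: fix the answers, avoid all pairs of queries, and interpolate. Their theorems do not apply to our class, on which gradient descent is efficient. Determining the exponent here also requires a matching algorithm.

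**Main contributions.** Let $N(d,\kappa)$ be the worst-case number of exact evaluations needed by a deterministic algorithm to halve a known bound on the distance to $x^*$. Our main result is that
$$\log N(d,\kappa)\sim\frac d3\log\kappa\qquad\text{as }d,\kappa\to\infty .$$
For each fixed $d\ge2$, the exponent of $\kappa$ lies between $d/3-1/6$ and $d/3$ (Theorem 1). At the other end of the range, $N(d,\kappa)$ is polynomial in $d$ exactly when $\kappa-1=O(\sqrt{(\log d)/d})$ (Theorem 2).

We then turn to Blum's recursion itself. Theorem EC.2 of BCZ is false as stated, and the critical condition number is $\sqrt{d/(d-1)}$ (Theorem 3). By Theorems 1 and 2, no deterministic choice of evaluation points restores that theorem with constants polynomial in $d$, uniformly over the functions and noise it allows. A standard randomized scheme does restore the rate $n^{-1/2}$ with such constants (Proposition 1). The one-dimensional results of BCZ are unaffected.

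**Remainder of the paper.** Section 2 states the complexity bounds. Section 3 treats Blum's recursion, and Section 4 treats random directions. Section 5 contains the proofs.

## 2. Complexity Bounds and Their Implications

### 2.1. Bounds on the number of evaluations

Throughout, $d\ge2$ and $\kappa>1$, and $B(x,r)$ is a closed Euclidean ball. Let $\mathcal F_\kappa(x^*)$ be the set of continuously differentiable functions satisfying (G1) and (G2). Integration along rays gives
$$\tfrac12\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac\kappa2\|x-x^*\|^2. \tag{1}$$

**Definition 1. (Deterministic complexity)** A deterministic algorithm knows $d$ and $\kappa$. It chooses each query point in $\mathbb R^d$, and its output $\hat x$, as a function of the exact values seen so far. $N(d,\kappa)$ is the least number of queries with which such an algorithm guarantees $\|\hat x-x^*\|\le1/2$ for all $\|x^*\|\le1$ and all $f\in\mathcal F_\kappa(x^*)$.

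The conditions are invariant under translation and under $f\mapsto s^{-2}f(s\,\cdot)$. Accuracy $\varepsilon$ therefore costs at most $N(d,\kappa)\lceil\log_2(1/\varepsilon)\rceil$ queries. By (1), it suffices to return the best point of a net of radius $1/(2\sqrt\kappa)$, so grid search gives
$$N(d,\kappa)\le(1+4\sqrt\kappa)^d. \tag{2}$$

**Theorem 1.** *Let $d\ge2$ and $\kappa\ge40$. Put $H=d\log\kappa$ and $\alpha_d=d(d-1)/(3d-2)$, so that $\alpha_d\ge d/3-1/6$. There is an absolute constant $C$ such that*
$$\frac1{2\sqrt H}\Big(\frac\kappa{40}\Big)^{\alpha_d}\le N(d,\kappa)\le C^d\,e^{C\sqrt{H\log H}}\,\kappa^{d/3}. \tag{3}$$
*The lower bound holds even for infinitely differentiable functions.*

*Proof outline.* Let $y'$ be at distance of order one from $x^*$. Let $y$ be within $\varepsilon$ of $x^*$ and within $\delta$ of the segment $[x^*,y']$. Moving from $y'$ down the segment lowers $f$ by a constant, and the sideways step to $y$ raises it by at most about $\kappa\varepsilon\delta$. So $f(y)<f(y')$ is forced when $\kappa\varepsilon\delta$ is small.

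A set of $n$ points comes within about $\varepsilon=n^{-1/d}$ of a typical $x^*$. Its $n^2$ lines come within about $\delta=\varepsilon^2$. Comparisons thus become informative at $\kappa\varepsilon^3\approx1$, that is, at $n\approx\kappa^{d/3}$.

For the lower bound, we show that all constraints on function values come from pairs of points. For the upper bound, we arrange that the forced comparisons cannot hold for most remaining candidates at once.

**Theorem 2.** *Let $d\ge2$, $\kappa>1$ and $q=(\kappa-1)/(\kappa+1)$. Then*
$$N(d,\kappa)\ge\tfrac12e^{dq^2/16},$$
*even for infinitely differentiable functions. If $\kappa\le2$, then $N(d,\kappa)\le10d\cdot5^{128dq^2}$.*

**Remark 1. (What remains open)** For fixed $\kappa\ge40$, (3) determines $N(d,\kappa)^{1/d}$ up to an absolute constant factor as $d\to\infty$. For fixed $d$, we do not determine where the exponent of $\kappa$ lies in $[\alpha_d,d/3]$. The upper bounds count evaluations only and place no limit on computation.

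### 2.2. Implications

Suppose a deterministic algorithm guarantees an MSE of at most $C_*n^{-1/2}$ after $n$ evaluations, for all functions in Definition 1 and all noise of variance at most $\sigma^2$. Zero noise is admissible. Taking $n=N(d,\kappa)-1$ gives
$$C_*\ge\tfrac14\sqrt{N(d,\kappa)-1},$$
which is exponential in $d$ for every fixed $\kappa>1$. This covers central and higher-order differences, iterate averaging, and any deterministic rule for scaling or shifting the tuning sequences.

**Remark 2. (Observation noise)** The preceding statement is a worst case over the noise. We do not claim it for a fixed nondegenerate noise law, from which an algorithm could extract random numbers. The next section shows that Gaussian noise does not rescue Blum's recursion.

## 3. Behavior of the KW Recursion

Write $\widetilde f$ for a noisy observation of $f$, and $e_1,\dots,e_d$ for the standard basis. From a deterministic point $X_1$, Blum's recursion is
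$$X_{n+1}=X_n-a_n\sum_{i=1}^d\frac{\widetilde f(X_n+c_ne_i)-\widetilde f(X_n)}{c_n}\,e_i. \tag{4}$$
We use the tuning recommended by BCZ, with arbitrary scales and shift:
$$a_n=\frac{\theta_a}{n+\beta},\qquad c_n=\frac{\theta_c}{n^{1/4}},\qquad\theta_a,\theta_c>0,\quad\beta\ge0. \tag{5}$$
The noise is assumed to satisfy:

(N) Given the past and the current query points, each observed difference is unbiased and has variance at most $\sigma^2$.

**Theorem 3.** *Let $d\ge2$, and let $\{X_n\}$ be generated by (4) and (5).*

*(a) Suppose $\kappa<\sqrt{d/(d-1)}$, so that $K:=1-\sqrt{(d-1)(\kappa^2-1)}>0$. If $f\in\mathcal F_\kappa(x^*)$, (N) holds and $\theta_a>1/(4K)$, then $\mathbb E\|X_n-x^*\|^2=O(n^{-1/2})$.*

*(b) Suppose $\kappa>\sqrt{d/(d-1)}$. There is an infinitely differentiable $f\in\mathcal F_\kappa(0)$ with the following property. For every $X_1$, every tuning (5), and i.i.d. centered normal errors of any positive variance, $\|X_n\|\to\infty$ with positive probability. In particular, the MSE tends to infinity.*

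*Proof outline.* For (a), we bound the largest error each coordinate can have separately. For (b), we add to a quadratic a ridge along the diagonal whose width decays exponentially. The forward differences have a stable zero where this width matches $c_n$. As $c_n$ decreases, the zero moves outward and carries the iterates with it.

**Remark 3. (Relation to Theorem EC.2)** The choice $\theta_a=1$, $\beta=0$ meets all the tuning assumptions of that theorem, so part (b) contradicts it. The gap is in the first equality leading to its display (EC.13). The mean value theorem supplies a different intermediate point for each coordinate, and these points are treated there as one.

## 4. Further Extensions: Random Directions

Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere, and consider
$$X_{n+1}=X_n-a_n\,d\,\frac{\widetilde f(X_n+c_nU_n)-\widetilde f(X_n-c_nU_n)}{2c_n}\,U_n. \tag{6}$$
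The next bound uses standard smoothing arguments (Nemirovski and Yudin 1983, Flaxman et al. 2005, Shamir 2017, Akhavan et al. 2024). We include it to complete the comparison with deterministic algorithms.

**Proposition 1.** *Let $f\in\mathcal F_\kappa(x^*)$, and let (N) hold with $\sigma>0$. Put $\beta=32d\kappa^2$, $a_n=4/(n+\beta)$ and $c_n^2=d\sigma/(\kappa\sqrt{n+\beta})$. Then (6) satisfies*
$$\mathbb E\|X_{n+1}-x^*\|^2\le\frac{\beta^2\|X_1-x^*\|^2}{(n+\beta)^2}+\frac{10\kappa d\sigma}{\sqrt{n+\beta}}.$$

With exact values, $\sigma$ may be taken arbitrarily small. By Markov's inequality, $200d\kappa^2$ evaluations then solve the problem of Definition 1 with probability at least $2/3$.

The distribution of the directions matters. The simultaneous perturbation (SPSA) algorithm of Spall (1992) usually takes its directions from $\{-1,1\}^d$. Theorem 3 of BCZ analyzes SPSA under a Hessian bound. That bound cannot be replaced by (G2) in a guarantee that is uniform over the class.

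**Proposition 2.** *Let $d\ge3$ and $\kappa\ge2560$. Run (6) from $X_1=0$ with exact values, deterministic tuning sequences, and directions drawn from $\{-1,1\}^d$. For every $n$ there is an infinitely differentiable $f\in\mathcal F_\kappa(x^*)$ with $\|x^*\|=1$ such that $X_1=\dots=X_{n+1}=0$ on every sample path.*

## 5. Proofs

We use the volume bound that a subset of $B(0,1)$ with pairwise distances above $\varepsilon$ has at most $(1+2/\varepsilon)^d$ points. Let $\mathcal A(\xi)$ be the set of infinitely differentiable members of $\mathcal F_\kappa(\xi)$.

### 5.1. The lower bound in Theorem 1

The first lemma uses the max–min device from the lattice form of the Stone–Weierstrass theorem.

**Lemma 1.** *Let $y_1,\dots,y_n$ be distinct points and let $v\in\mathbb R^n$. Suppose that for each ordered pair $i\ne j$, some $h\in\mathcal A(\xi)$ has $h(y_i)-h(y_j)>v_i-v_j$. Then some $f\in\mathcal A(\xi)$ has $f(y_i)=v_i$ for all $i$.*

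*Proof.* Conditions (G1) and (G2) confine the gradient at each point to a convex set. Hence $\mathcal A(\xi)$ is convex and closed under adding constants. We may assume $n\ge2$.

The strict inequalities persist for all $w$ near $v$. For such $w$, combining the functions for $(i,j)$ and $(j,i)$ gives $h_{ij}\in\mathcal A(\xi)$ with $h_{ij}(y_i)=w_i$ and $h_{ij}(y_j)=w_j$. The function $\min_{j\ne i}h_{ij}$ equals $w_i$ at $y_i$ and is at most $w_k$ at every $y_k$. So $\max_i\min_{j\ne i}h_{ij}$ interpolates $w$.

This function is the pointwise limit, as $\tau\downarrow0$, of
$$f_\tau=\tau\log\sum_i\Big(\sum_{j\ne i}e^{-h_{ij}/\tau}\Big)^{-1}.$$
At each point, $\nabla f_\tau$ is a convex combination of the $\nabla h_{ij}$, so $f_\tau\in\mathcal A(\xi)$. Thus the convex set $\{(f(y_i))_{i\le n}:f\in\mathcal A(\xi)\}$ has $v$ in the interior of its closure. It therefore contains $v$. ∎

**Lemma 2.** *Let $\kappa\ge6$, $\|\xi\|\le1$ and $y\ne y'$. Let $\delta$ be the distance from $\xi$ to the line through $y$ and $y'$. If*
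$$\delta\,\min\{\|y-\xi\|,1\}>40/\kappa, \tag{7}$$
*then some $h\in\mathcal A(\xi)$ has $h(y)-h(y')>\|y\|^2-\|y'\|^2$.*

*Proof.* Put $z=y-\xi$ and $z'=y'-\xi$, and let $P$ be the orthogonal projection onto $(z')^\perp$. Let $L=(\kappa-3)/2\ge\kappa/4$. Set $A=3$ if $\|z\|\ge\|z'\|$, and $A=1$ otherwise. For $\tau>0$ define
$$h(\xi+x)=\frac A2\|x\|^2+L\sqrt{(\|x\|^2+\tau)(\|Px\|^2+\tau)}.$$
The square root has gradient $\lambda x+Px/\lambda$, where $\lambda^2=(\|Px\|^2+\tau)/(\|x\|^2+\tau)$. Since $\|Px\|\le\lambda\|x\|\le\|x\|$, this gradient has norm at most $2\|x\|$. Its inner product with $x$ is nonnegative. Hence $h\in\mathcal A(\xi)$.

As $\tau\downarrow0$, the quantity $h(y)-h(y')-\|y\|^2+\|y'\|^2$ tends to
$$\tfrac12\big|\|z\|^2-\|z'\|^2\big|+L\|z\|\|Pz\|-2\xi^T(z-z').$$
Computing the area of the triangle $\xi,y,y'$ in two ways gives $\|Pz\|\|z'\|=\delta\|z-z'\|$. The limit is therefore at least
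$$\|z-z'\|\Big(\tfrac12\big|\|z\|-\|z'\|\big|+L\delta\frac{\|z\|}{\|z'\|}-2\Big).$$
If $\|z'\|>\|z\|+4$, the first term in parentheses exceeds 2. Otherwise $\|z\|/\|z'\|\ge\min\{\|z\|,1\}/5$, and the second term exceeds 2 by (7). A small $\tau$ gives the claim. ∎

*Proof of the lower bound.* **Step 1:** Put $b=40/\kappa$ and $\varepsilon=b^{(d-1)/(3d-2)}$. Then $\varepsilon^{-d}=(\kappa/40)^{\alpha_d}$ and $b^{d-1}\varepsilon^{2-d}=\varepsilon^{2d}$.

Consider an algorithm making at most $\varepsilon^{-d}/(2\sqrt H)$ queries, and answer every query $y$ with $\|y\|^2$. This determines its distinct queries $y_1,\dots,y_n$ and its output $\hat x$. Draw $\xi$ uniformly from $B(0,1)$. Then
$$\mathbb P(\|\xi-\hat x\|\le\tfrac12)\le\tfrac14,\qquad\mathbb P(\min_i\|\xi-y_i\|\le\varepsilon)\le n\varepsilon^d<\tfrac14.$$

**Step 2:** Fix an ordered pair $i\ne j$, and let $t$ be the coordinate of $\xi-y_i$ along the line through $y_i$ and $y_j$. Suppose $\|\xi-y_i\|>\varepsilon$ and (7) fails for $(y_i,y_j)$. Then
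$$\delta\le b/\min\{\max\{|t|,\varepsilon\},1\}.$$
The right side is nonincreasing in $|t|$, and $t$ ranges over an interval of length 2. The volume $V_d$ of the unit ball satisfies $V_d\ge2V_{d-1}/d$. So this event has probability at most
$$d\,b^{d-1}\int_0^1\max\{t,\varepsilon\}^{1-d}\,dt\le d\,b^{d-1}\varepsilon^{2-d}\big(1+\log(1/\varepsilon)\big)\le H\varepsilon^{2d}.$$
The sum over all ordered pairs is at most $1/4$.

**Step 3:** Some $\xi$ avoids all these events. By Lemmas 1 and 2, a function in $\mathcal A(\xi)$ agrees with every answer. On this function the algorithm returns $\hat x$, and $\|\hat x-\xi\|>1/2$. ∎

### 5.2. The upper bound in Theorem 1

If $p$ lies on the segment $[x^*,y']$, then for every $y$,
$$f(y')-f(y)\ge\tfrac12\big(\|y'-x^*\|^2-\|p-x^*\|^2\big)-\kappa\|y-p\|\big(\|p-x^*\|+\|y-p\|\big). \tag{8}$$
This follows by integrating (G1) from $p$ to $y'$, and (G2) from $p$ to $y$. Set
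$$r=\frac{\kappa^{-1/3}}{16},\qquad m=\Big\lceil\sqrt{H/\log H}\Big\rceil,\qquad\Lambda=\max\{2,(100\sqrt\kappa)^{1/m}\},\qquad\eta=r^2\Lambda^{-m}.$$

Let $S_0\subset B(0,1)$ be an $\eta$-net with at most $(3/\eta)^d$ points, which we call *candidates*. A candidate $\xi$ is *refuted* when the observed values imply $\|x^*-\xi\|>\eta$. At least one candidate is never refuted. As in the halving method of learning theory (Littlestone 1988), we measure progress by the fraction of candidates removed.

**Lemma 3.** *Let $s\ge\Lambda^{-m}$. Suppose $z_1,\dots,z_M$ lie in a ball of radius $\Lambda s$ and have pairwise distances above $rs$. Suppose each $B(z_i,s/2)$ contains at most $M/4$ of them. Let $P_i\subset B(z_i,rs)$ be nonempty sets of candidates. Then there are at most*
$$T:=29(12\Lambda/r)^d$$
*points whose values, whatever they are, refute at least half of $P_i$ for at least $M/4$ indices $i$.*

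*Proof.* **Step 1:** Rescale so that $s=1$. The tolerance $\eta$ is then at most $r^2$. Put $t=r/(3\Lambda)$ and $k=\lceil28(4/t)^d/M\rceil$. The volume bound gives $M\le t^{-d}$, so $kM\le T$.

Independently for each $i$, let $Y_i$ consist of $k$ independent uniform points of $B(z_i,2r)$. Say that $\xi\in P_i$ is *linked* to $j$ if $\|z_j-z_i\|>1/2$ and $Y_i$ meets the ball
$$(1-t)\xi+t\,B(z_j,r/2). \tag{9}$$
For fixed $\xi$, these balls are disjoint and lie in $B(\xi,r)\subset B(z_i,2r)$. Each occupies a fraction $(t/4)^d$ of $B(z_i,2r)$.

**Step 2:** Fix $J\subset\{1,\dots,M\}$ with $|J|\ge M/2$. For each $i$, at least $M/4$ indices $j\in J$ have $\|z_j-z_i\|>1/2$. A given $\xi\in P_i$ is therefore linked to no member of $J$ with probability at most
$$\exp\{-k(M/4)(t/4)^d\}\le e^{-7}.$$
Call $i$ *bad for $J$* if this happens to more than half of $P_i$. These events are independent over $i$, and by Markov's inequality each has probability at most $2e^{-7}$. The probability that some $J$ has at least $M/4$ bad indices is at most
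$$4^M(2e^{-7})^{M/4}=(512e^{-7})^{M/4}<1.$$
Fix sets $Y_i$ for which no such $J$ exists. This choice does not depend on $f$.

**Step 3:** Evaluate $f$ on all the $Y_i$. Let $u_i=\min_{Y_i}f$, let $\bar u$ be a median of these numbers, and put $J=\{j:u_j\le\bar u\}$. At least $M/4$ indices $i$ have $u_i\ge\bar u$ and are not bad for $J$.

Take such an $i$, and any $\xi\in P_i$ linked to some $j\in J$. Let $y\in Y_i$ lie in (9), and let $y'\in Y_j$ attain $u_j$. Then $f(y)\ge f(y')$.

Suppose $\|x^*-\xi\|\le r^2$, and put $p=(1-t)x^*+ty'$. Since $t\le r/6$ and $r\le1/16$,
$$\|y-p\|\le r^2+\tfrac52tr\le2r^2,\qquad\|p-x^*\|\le t(2\Lambda+4r)\le r,\qquad\|y'-x^*\|\ge\tfrac12-4r\ge\tfrac14.$$
By (8),
$$f(y')-f(y)\ge\frac{15}{512}-3\kappa r^3=\frac{15}{512}-\frac3{4096}>0.$$
This is a contradiction, so $\xi$ is refuted. ∎

The next lemma finds a scale at which this test applies. Put $\ell=1+\lfloor\log_2|S_0|\rfloor$ and $\theta=(8\ell)^{-m}/2$.

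**Lemma 4.** *For every nonempty $S\subset S_0$, at least one of the following holds.*

*(i) Some set of at most $T$ queries is guaranteed to refute at least $\theta|S|$ members of $S$.*

*(ii) Some ball of radius $\Lambda^{-m}$ contains at least $\theta|S|$ members of $S$.*

*Proof.* Start with $S^{(0)}=S$. Suppose $j<m$, and $S^{(j)}\subset S$ lies in a ball of radius $\Lambda^{-j}$ and has at least $(8\ell)^{-j}|S|$ points. Put $s=\Lambda^{-j-1}$.

Choose a maximal subset of $S^{(j)}$ with pairwise distances above $rs$. Partition $S^{(j)}$ into cells by assigning each point to a nearest chosen point. Group the cells by the integer part of $\log_2$ of their size. One group, say $P_1,\dots,P_M$ with centers $z_1,\dots,z_M$, holds at least $|S^{(j)}|/\ell$ points. Its cell sizes differ by at most a factor of two. So any $M/4$ or more of its cells hold at least $|S^{(j)}|/(8\ell)$ points.

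If every $B(z_i,s/2)$ contains at most $M/4$ of these centers, Lemma 3 refutes at least $|S^{(j)}|/(16\ell)\ge\theta|S|$ points, which gives (i). Otherwise some $B(z_i,s/2)$ contains more than $M/4$ centers. The union of their cells lies in $B(z_i,s)$, and we take it as $S^{(j+1)}$. If the construction reaches $S^{(m)}$, then (ii) holds. ∎

*Proof of the upper bound.* **Step 1:** Partition $S_0$ into at most $33^d$ regions of diameter at most $1/8$. The algorithm deletes refuted candidates in rounds, for as long as two surviving candidates are more than $3/8$ apart. It then returns any survivor. The error is at most $3/8+\eta\le1/2$.

**Step 2:** In a round, choose two survivors more than $3/8$ apart, and let $S$ and $S'$ be the sets of survivors in their regions. These sets are more than $1/8$ apart. If Lemma 4(i) holds for either set, make the corresponding queries.

Otherwise Lemma 4(ii) gives subsets $Q\subset S$ and $Q'\subset S'$. Each has diameter at most $2\Lambda^{-m}$ and holds at least a fraction $\theta$ of its set. Query one point $y\in Q$ and one point $y'\in Q'$. By symmetry, suppose $f(y)\ge f(y')$.

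If $x^*$ were within $\eta$ of a point of $Q$, then $\|y-x^*\|\le3/(100\sqrt\kappa)$ and $\|y'-x^*\|\ge1/10$. By (1), this would give $f(y)<f(y')$. So all of $Q$ is refuted.

**Step 3:** Each round uses at most $T$ queries and removes at least a fraction $\theta$ of the survivors of some region. This can happen to one region at most $2\ell/\theta$ times. Hence
$$N(d,\kappa)\le33^d\cdot4\ell(8\ell)^m\cdot29(192\Lambda)^d\,\kappa^{d/3}.$$
Since $100\sqrt\kappa\le\kappa^2$, we have $\Lambda^d\le2^de^{2H/m}$. Also $\ell=O(H+dm)=O(H^2)$. By the choice of $m$, both $H/m$ and $(m+1)\log(8\ell)$ are $O(\sqrt{H\log H})$. This proves (3). ∎

### 5.3. Proof of Theorem 2

**Step 1:** Put $\bar\kappa=(\kappa+1)/2$. Consider an algorithm making $n\le\frac12e^{dq^2/16}$ queries, and answer each query $y$ with $\bar\kappa\|y\|^2/2$. Draw $\xi$ uniformly from the unit sphere. For a unit vector $v$ and $0\le t<1$, we have $\mathbb P(v^T\xi\ge t)\le e^{-dt^2/2}$ (Ball 1997, Lemma 2.2).

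For distinct queries $y,y'$, write $p=(y+y')/2$ and $v=(y-y')/\|y-y'\|$. Except with probability $3e^{-dq^2/8}$,
$$|v^T\xi|<q/2\qquad\text{and}\qquad p^T\xi\le\|p\|/2.$$
The second inequality gives $\|p-\xi\|^2\ge3/4$. The exceptional probabilities sum to at most $3/8$ over unordered pairs, and $\mathbb P(\|\hat x-\xi\|\le1/2)\le1/2$. Fix a $\xi$ avoiding all these events.

**Step 2:** Given an ordered pair $y,y'$, choose a symmetric orthogonal matrix $R$ with $R(p-\xi)=\|p-\xi\|v$. Put
$$h(x)=\tfrac{\bar\kappa}2(x-\xi)^T(I+qR)(x-\xi).$$
The eigenvalues of its Hessian lie in $\{1,\kappa\}$, so $h\in\mathcal A(\xi)$. Moreover,
$$h(y)-h(y')-\tfrac{\bar\kappa}2(\|y\|^2-\|y'\|^2)=\bar\kappa\|y-y'\|\big(q\|p-\xi\|-v^T\xi\big)>0.$$
Lemma 1 now gives the lower bound.

**Step 3:** Let $\kappa\le2$. If $q>1/8$, the upper bound follows from (2), since $(1+4\sqrt2)^d\le5^{2d}$.

Otherwise split the coordinates into $k=\min\{d,\lfloor1/(64q^2)\rfloor\}$ blocks of size at most $\lceil d/k\rceil\le1+128dq^2$. Query $\pm u$ for each $u$ in a $1/2$-net of the unit sphere of each block. This takes at most $10d\cdot5^{128dq^2}$ queries. By (1),
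$$\Big|\frac{f(-u)-f(u)}{2\bar\kappa}-u^Tx^*\Big|\le\frac q2(1+\|x^*\|^2)\le q.$$
Return any $\hat x$ that meets all these bounds of $q$ in place of $x^*$. Then $|u^T(\hat x-x^*)|\le2q$ for every $u$, so each block of $\hat x-x^*$ has norm at most $4q$. Thus $\|\hat x-x^*\|\le4q\sqrt k\le1/2$. ∎

### 5.4. Proof of Theorem 3

Take $x^*=0$. Let $D=D(x,c)$ have coordinates $D_i=(f(x+ce_i)-f(x))/c$.

*Part (a).* By the mean value theorem, $D_i=\partial_if(y)$ for some $y=x+se_i$ with $0\le s\le c$. By (G1) and (G2), $\nabla f(y)=\alpha y+g$, where $1\le\alpha\le\kappa$, $g\perp y$ and $\|g\|^2\le(\kappa^2-1)\|y\|^2$. Orthogonality gives
$$g_i^2\le(\kappa^2-1)(\|y\|^2-y_i^2)=(\kappa^2-1)(\|x\|^2-x_i^2).$$
Hence
$$x_iD_i\ge x_i^2-\kappa c|x_i|-\sqrt{\kappa^2-1}\,|x_i|\sqrt{\|x\|^2-x_i^2}.$$
Summing over $i$ and applying the Cauchy–Schwarz inequality gives $x^TD\ge K\|x\|^2-\sqrt d\,\kappa c\|x\|$. Also $\|D\|^2\le2d\kappa^2(\|x\|^2+c^2)$. So $b_n=\mathbb E\|X_n\|^2$ satisfies
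$$b_{n+1}\le(1-2Ka_n+2d\kappa^2a_n^2)b_n+2\sqrt d\,\kappa a_nc_n\sqrt{b_n}+\frac{d\sigma^2a_n^2}{c_n^2}+2d\kappa^2a_n^2c_n^2.$$

Now use $2\sqrt d\,\kappa c_n\sqrt{b_n}\le\epsilon b_n+d\kappa^2c_n^2/\epsilon$ with a small $\epsilon$. For some $\gamma>1/2$ and all large $n$, this gives $b_{n+1}\le(1-\gamma/n)b_n+O(n^{-3/2})$. Induction, as in BCZ, yields $b_n=O(n^{-1/2})$.

*Part (b).* **Step 1:** We first construct $f$. Choose $A>1$ and $L>\gamma:=A/\sqrt{d-1}$ with $A^2+L^2<\kappa^2$. Since $\gamma<L$, there is a smooth, compactly supported $\psi:[0,\infty)\to\mathbb R$ that is constant near 0, has $|\psi'|\le L$, and satisfies
$$\psi(s)=\psi(0)-\gamma+\nu(s^2-1)/2\quad\text{near }s=1$$
for some $\nu>0$.

Let $\bar e=(1,\dots,1)/\sqrt d$, and write $x=u\bar e+z$ with $z\perp\bar e$. Put $\omega=\sqrt{1-1/d}$ and $w(u)=\omega e^{-u}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
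$$f(x)=\tfrac A2\|x\|^2+g(x),\qquad g(x)=\chi(u-u_0)\,u\,w(u)\,\psi\big(\|z\|/w(u)\big).$$
The function $g$ is smooth. On its support,
$$u\ge u_0,\qquad\|z\|=O(e^{-u}),\qquad\|\nabla_zg\|\le Lu,\qquad\partial_ug=O(ue^{-u}).$$
Thus $x^T\nabla g=O(u^2e^{-u})$, and
$$x^T\nabla f\ge\big(A-O(e^{-u_0})\big)\|x\|^2,\qquad\|\nabla f\|^2\le\big(A^2+L^2+O(e^{-u_0})\big)\|x\|^2.$$
So $f\in\mathcal F_\kappa(0)$ when $u_0$ is large.

**Step 2:** Put $\rho=u+\log c$, $W=z/c$ and $\lambda=c/w(u)=e^\rho/\omega$. Consider the box
$$|\rho|\le\delta',\qquad\max_i|W_i|\le\delta,$$
with $\delta$ and $\delta'$ small. In this box $u\to\infty$ uniformly as $c\to0$.

The vector $v_i=e_i-\bar e/\sqrt d$ has norm $\omega$, and $W^Tv_i=W_i$. Since $A/\sqrt d=\gamma\omega$, for small $c$ we have, uniformly in the box,
$$\begin{aligned}D_i&=u\Big[\gamma\omega+\frac{\psi(\lambda\|W+v_i\|)-\psi(\lambda\|W\|)}\lambda+O(c)\Big]\\&=u\big[\phi(\rho)+\nu\lambda(W_i+\|W\|^2/2)+O(c)\big].\end{aligned}$$
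Here $\phi(\rho)=\omega\{\gamma(1-e^{-\rho})+\nu\sinh\rho\}$ is strictly increasing and $\phi(0)=0$. Because $\sum_iW_i=0$,
$$\bar e^TD=\sqrt d\,u\big[\phi(\rho)+\nu\lambda\|W\|^2/2+O(c)\big],\qquad v_i^TD=u\big[\nu\lambda W_i+O(c)\big].$$

Fix $\delta'$, and then take $\delta$ so small that $\nu\lambda\|W\|^2\le\min|\phi(\pm\delta'/2)|$ in the box. For some $\epsilon_0>0$ and all small $c$, we then have $\|D\|=O(u)$ in the box, and
$$\begin{aligned}\operatorname{sgn}(\rho)\,\bar e^TD&\ge\epsilon_0u&&\text{if }|\rho|\ge\delta'/2,\\\operatorname{sgn}(W_i)\,v_i^TD&\ge\epsilon_0u&&\text{if }|W_i|\ge\delta/2.\end{aligned} \tag{10}$$

**Step 3:** The recursion is $X_{n+1}=X_n-a_nD(X_n,c_n)-(a_n/c_n)\zeta_n$. The $\zeta_n$ are i.i.d. centered normal vectors with nonsingular covariance.

Let $E_{n_0}$ be the event that, for all $n>m\ge n_0$ and all $v\in\{\bar e,v_1,\dots,v_d\}$,
$$\Big|\sum_{k=m}^{n-1}\frac{a_k}{c_k}v^T\zeta_k\Big|\le\frac{\delta c_m}4+\sum_{k=m}^{n-1}a_k. \tag{11}$$
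For partial sums $M_n$ of independent centered normal variables, the exponential martingale inequality gives
$$\mathbb P\big(M_n>x+\tfrac\tau2\operatorname{Var}M_n\text{ for some }n\big)\le e^{-\tau x}.$$
For $k\ge m$ we have $a_k^2/c_k^2=O(m^{-1/2})a_k$. Take $x=\delta c_m/4$, and let $\tau$ be a small multiple of $m^{1/2}$. The probability that (11) fails for a given $m$ is then at most $2(d+1)\exp(-\epsilon_1m^{1/4})$ for some $\epsilon_1>0$. This is summable, so $\mathbb P(E_{n_0})>0$ for large $n_0$.

The variable $X_{n_0}$ has an everywhere positive density and is independent of $E_{n_0}$. So with positive probability $E_{n_0}$ holds and $X_{n_0}$ lies in the box for $c_{n_0}$ with $\delta$ and $\delta'$ halved.

**Step 4:** We show that on this event, for $n_0$ large, $X_n$ lies in the box for $c_n$ at all times $n\ge n_0$. Suppose $n$ is the first exit time.

First suppose $z_{n,i}>\delta c_n$. Let $m\in[n_0,n)$ be the last time with $z_{m,i}\le\delta c_m/2$. By (10), the drift of this coordinate is at most $-2a_k$ at each step $m<k<n$. At step $m$ it is $O(a_m\log m)$, which is at most $\delta c_m/4-2a_m$. Together with (11), this gives
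$$z_{n,i}\le\delta c_m-\sum_{k=m}^{n-1}a_k\le\delta c_n,$$
because $c_k-c_{k+1}=o(a_k)$. This is a contradiction. The case $z_{n,i}<-\delta c_n$ is symmetric.

Now suppose $\pm\rho_n>\delta'$, and let $m$ be the last earlier time with $\pm\rho_m\le\delta'/2$. The drift of $\rho_k$ includes the extra term $\log(c_{k+1}/c_k)=O(a_k)$, which is dominated by (10). The same drift bounds therefore hold for $\pm\rho_k$. They give $\pm\rho_n\le\delta'/2+\delta c_m/2\le\delta'$, again a contradiction.

Hence $u_n=\frac14\log n+O(1)$ with positive probability. By Fatou's lemma, the MSE tends to infinity. ∎

### 5.5. Proofs of the propositions

*Proof of Proposition 1.* Take $x^*=0$. Condition on $X_n=x$, write $c=c_n$, and let $G$ be the vector multiplying $a_n$ in (6). By the divergence theorem, $\mathbb EG=\mathbb E\nabla f(y)$ with $y$ uniform on $B(x,c)$. Therefore
$$x^T\mathbb EG\ge\mathbb E(\|y\|^2-\kappa c\|y\|)\ge\tfrac12\|x\|^2-\tfrac12\kappa^2c^2.$$

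The function $U\mapsto f(x+cU)-f(x-cU)$ has mean zero on the sphere, and its gradient has norm at most $2c\kappa(\|x\|+c)$. The Poincaré inequality on the sphere, whose constant is $1/(d-1)$, gives
$$\mathbb E\|G\|^2\le4d\kappa^2(\|x\|^2+c^2)+\frac{d^2\sigma^2}{4c^2}.$$

Let $b_n=\mathbb E\|X_n\|^2$ and $t=n+\beta$. Since $a_n\le1/(8d\kappa^2)$,
$$b_{n+1}\le\Big(1-\frac{a_n}2\Big)b_n+\frac32a_n\kappa^2c_n^2+\frac{a_n^2d^2\sigma^2}{4c_n^2}=\Big(1-\frac2t\Big)b_n+\frac{10\kappa d\sigma}{t^{3/2}}.$$
Thus $t^2b_{n+1}\le(t-1)^2b_n+10\kappa d\sigma\sqrt t$. Summing proves the bound. ∎

*Proof of Proposition 2.* The points $c_k\Delta$, with $k\le n$ and $\Delta\in\{-1,1\}^d$, lie on $2^{d-1}$ lines through the origin. Pairs of these lines span fewer than $2^{2d-3}$ planes. A uniform point of the unit sphere is within $1/8$ of a given plane with probability $8^{-(d-2)}$. Since $2^{2d-3}8^{-(d-2)}\le1$, some unit vector $x^*$ is more than $1/8$ from all the planes.

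Every line through two of the points lies in one of these planes. So (7) holds with $\xi=x^*$ for every ordered pair, because $1/64\ge40/\kappa$. Lemmas 1 and 2 give $f\in\mathcal A(x^*)$ with $f(c_k\Delta)=dc_k^2$ for all $k\le n$ and all $\Delta$. All differences in the first $n$ steps vanish. ∎
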